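\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{I}_{\{#1\}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\paraG}[1]{\paragraph{#1.}}

\begin{document}

\title{Containing Byzantine Faults in Distributed Medium Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a finite interference graph share a slotted medium, on which a
transmission succeeds when no neighbor transmits. Shah, Shin and Tetali showed
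that the nodes can carry every feasible load with no control channel, provided
that they all cooperate and no part of the network is overloaded. We ask what
survives when $f$ unknown nodes behave arbitrarily: they may jam, lie, or offer
too much traffic.

Suppose that degrees are at most $\Delta$, and that the Bernoulli traffic of the
other nodes would stay feasible if scaled by $1+\eps$. We give an algorithm,
depending only on $\eps$, under which every node beyond distance
$O(\eps^{-1}\log(2f\Delta))$ from the faults has long-run average queue-size
$O(1/\eps)$. This radius does not depend on the size of the network. For bounded
degree and small $\eps$, no algorithm, even a centralized one, improves it by more
than a constant factor. A second algorithm has no parameters. Without faults it
keeps average queue-sizes finite throughout the capacity region. With faults it
loses total throughput $O(f\Delta^2)$, and none of it beyond distance
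$O(\eps^{-1}\log(2f\Delta/\eps))$.

Both algorithms use carrier sensing, private randomness and a common slot counter.
They need no identifiers, cryptography or connectivity assumption. Their local
computation and transient periods are not polynomially bounded.
\end{abstract}

\section{Introduction}\label{sec:intro}

We work in the model of Shah, Shin and Tetali \cite{SST}. The network is a finite
graph $G=(V,E)$ with $n$ nodes, maximum degree $\Delta$ and graph distance $d$.
We write $\cN[i]$ for the set consisting of $i$ and its neighbors. Packets reach
node $i$ as a Bernoulli process $A_i(\cdot)$ of rate $\lambda_i$ and wait in a
queue that is initially empty. In each slot $\tau=0,1,\dots$ a node either
attempts to transmit or stays silent; it may attempt with an empty queue. Let
$\sigma_i(\tau)=1$ if $i$ attempts and no neighbor does, and $\sigma_i(\tau)=0$
otherwise. Then
\[
Q_i(\tau+1)=\big(Q_i(\tau)-\sigma_i(\tau)\big)_+ +A_i(\tau).
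\]
After each slot a node learns one bit: whether some neighbor attempted. It has no
other means of communication, and is told neither the graph nor the rates. All
nodes start in slot $0$, and we allow them to count slots.

The algorithm of \cite{SST} stabilizes every rate vector in the interior of the
convex hull of the independent sets of $G$. This guarantee is all or nothing. Each
node infers weights from the behavior of its neighbors and raises its own weight
in response, and the proof relies on the largest queue making itself felt
throughout the network. If one node is overloaded or misbehaves, the theorem says
nothing about any other node, however distant. Some global coupling is to be
expected, since feasibility is a global property. The question of this paper is
whether full throughput must also come with global vulnerability.

Let $F\subset V$ be an unknown set of $f$ \emph{faulty} nodes, and call the other
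nodes \emph{correct}. Faulty nodes attempt in any slots they like. They may
collude, and may know all arrivals and random choices in advance. A node that
follows the algorithm but has too much traffic can also be counted as faulty. A
correct node with a faulty neighbor is \emph{exposed}, and we put
\[
b=\sum_{z\text{ exposed}}\deg(z)\;\le\; f\Delta^2 .
\]
The correct nodes have \emph{slack} $\eps\in(0,1]$ if the vector
$\big((1+\eps)\lambda_i\big)_{i\notin F}$ lies in the convex hull of the
independent sets of $G-F$. When $F=\emptyset$, every rate vector in the capacity
region of \cite{SST} has some positive slack.

\begin{definition}[Containment]
Node $i$ is \emph{rate stable} if $Q_i(\tau)/\tau\to0$. Its \emph{average
queue-size} is $\overline Q_i=\limsup_{\tau}\frac1\tau\sum_{s<\tau}Q_i(s)$. An
algorithm \emph{contains} the faults within radius $r$ if, almost surely and
whatever the faulty nodes do, every node $i$ with $d(i,F)\ge r$ is rate stable.
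\end{definition}

A queue changes by at most one per slot, so $\overline Q_i<\infty$ implies rate
stability. The neighbors of a jammer cannot be saved. We want to know how much
further the damage must spread.

\subsection{Prior Work}

Maximum-weight scheduling \cite{TE} is throughput optimal but centralized.
Distributed optimality was obtained by polynomial back-off on the complete graph
\cite{HLR}, and by adaptive carrier-sensing algorithms on general graphs
\cite{JW,RSS,SST}. Overload has been studied through fluid models \cite{SW} and
through flow control that maximizes a global utility \cite{NML}. Adversarial
traffic and channels are treated in \cite{LJA}, assuming that the whole demand is
feasible. In all of these works every node follows the protocol.
Jamming-resistant protocols achieve a constant fraction of the available
throughput on the complete graph \cite{ARS} and on unit disk graphs \cite{RSSZ}.

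Measuring a fault by the distance at which it is felt is due to Choy and Singh
\cite{CS} for crashes, and to Nesterenko and Arora \cite{NA} for Byzantine faults.
They treat problems such as dining philosophers, where a solution can be extended
greedily. A schedule near capacity cannot be built that way.

There are two general methods for tolerating Byzantine nodes, and neither answers
our question. The first is to reach agreement and then act centrally. In
point-to-point networks this needs connectivity above $2f$ \cite{Dolev}, or
special topologies such as expanders if a few nodes may be left out \cite{DPPU}.
The second is locality: an algorithm that runs for $r$ rounds is unaffected by
faults more than $r$ hops away. But computing a schedule within a factor $1+\eps$
of capacity is a fractional coloring problem. Balliu, Kuhn and Olivetti \cite{BKO}
showed that it needs $\Omega(\eps^{-1}\log n)$ rounds even on trees. For small
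$\eps$, that is more than the diameter of a bounded-degree expander. We know of no
earlier algorithm that operates near capacity on all graphs and contains a
Byzantine node within a radius independent of $n$.

\subsection{Our Contribution}

We show that the number of faults can take the place of the number of nodes. On
graphs of bounded degree, and for small $\eps$, the best possible containment
radius is
\[
\Theta\big(\eps^{-1}\log(2f)\big).
\]
The upper bound, $O(\eps^{-1}\log(b+2))$, holds on every graph. The algorithm
knows only $\eps$, and the nodes outside this radius have average queue-size
$O(1/\eps)$ (Theorem~\ref{thm:sharp}). The lower bound holds on graphs of degree at
most three, even for centralized algorithms (Theorem~\ref{thm:lower}).

We also give one algorithm that works for all $\eps$ at once
(Theorem~\ref{thm:free}). Without faults it keeps average queue-sizes finite in
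the whole capacity region. With faults it has containment radius
$O(\eps^{-1}\log((b+2)/\eps))$. Moreover, the fractions of their traffic that the
correct nodes lose add up to at most $17b$. For bounded degree this is within a
constant factor of what plain jamming achieves.

The algorithms are global, as \cite{BKO} requires, yet the influence of a fault
on the service of other nodes decays exponentially with distance. Each node keeps a
probability distribution over schedules of the \emph{entire} network, and
neighbors pull their distributions together with bounded force. Every node then
satisfies a regret inequality of its own, whatever it is told. These inequalities
can be added with any nonnegative coefficients. Coefficients that decay away from a
chosen node give a Lyapunov function that hardly sees distant faults.

Several ingredients are borrowed. Relaxing labels to distributions and rounding
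them in a correlated way comes from \cite{Broder,KT}. We use online gradient
ascent \cite{Zinkevich} and multiplicative weights \cite{AHK}. Total-variation
penalties were used to limit the influence of stubborn agents on consensus in
\cite{BBJ}. Exponential test functions are a standard way to prove decay in
analysis \cite{Agmon}. The lower bound uses subdivided graphs of high girth, as do
lower bounds for local algorithms \cite{BKO}.

In three respects we obtain less than \cite{SST}. Our algorithms use the slot
counter. Stability is therefore stated through sample-path averages, and not as
positive recurrence of a time-homogeneous chain. Finally, the algorithms are far
from simple to run: they show what is achievable and are not practical protocols.

\subsection{Organization}

Section~\ref{sec:algo} describes the algorithms and states the results, and
Section~\ref{sec:overview} explains the idea of the analysis.
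Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:proof} derives
the upper bounds from a key lemma, which is proved in Section~\ref{sec:key}.
Section~\ref{sec:lower} proves the lower bound. Two routine queueing lemmas are
proved in the Appendix.

\section{Algorithms and Their Optimality}\label{sec:algo}

We first describe the parameter-free algorithm $\cA$. Time is divided into epochs
$N=2,3,\dots$. Each consists of a control period and a data period, whose lengths
depend only on $N$. All signalling is done by transmission attempts, so its cost
is charged against throughput.

\paraG{Names and exchanges}
At the start of epoch $N$, node $i$ draws a \emph{name} uniformly from
$\{1,\dots,N^2\}$. It sets $\hat\lambda_i$ to its empirical arrival rate so far,
rounded up to a multiple of $1/N$ (to $0$ if there has been no arrival).

The control period is a fixed sequence of \emph{exchanges}. In an exchange every
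name owns a block of slots. A node broadcasts a message by spelling it in its own
block, with an attempt for $1$ and silence for $0$, and it listens in the other
blocks. In the first exchange the message is the single bit $1$. A node takes the
names it then hears to be those of its neighbors for the rest of the epoch.

Every later message is a function of the sender's name, its value
$\hat\lambda_i$, and what it has received in the epoch. Call a message
\emph{legal} for an exchange if it can arise from some name, some value of
$\hat\lambda_i$, some set of neighbor names and some legal messages in the earlier
exchanges. By induction each exchange has finitely many legal messages, and we make
the blocks long enough for a fixed-length code. A received string that is not a
codeword is read as a fixed legal message. Let $T_N$ be the resulting length of the
control period.

\paraG{Plans and rewards}
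A \emph{plan} is a $0/1$ matrix with one row for each name and $N$ columns. It says
which names attempt in each column. Let $\cK$ be the set of all $2^{N^3}$ plans.
For $k\in\cK$, let $s_i(k)$ be the fraction of columns in which $i$ attempts and
none of its neighbors does. The \emph{reward} of node $i$ is
\begin{equation}\label{eq:reward}
r_i(k)=\min\{2,\;s_i(k)/\hat\lambda_i\},
\end{equation}
with $r_i(k)=2$ if $\hat\lambda_i=0$.

\paraG{Negotiation}
Node $i$ keeps a probability vector $\mu_i$ on $\cK$, initially uniform, and a
weight $w_i\in(0,1]$, initially $1/N$. Put $\eta=4^{-N^3}$. There are $N^2$
\emph{phases} of $\eta^{-2}$ \emph{rounds} each. In a round, node $i$ does the
following.

\begin{itemize}
\item[1.] It broadcasts $\mu_i$. For each plan $k$, let $\underline\mu_i(k)$ and
$\overline\mu_i(k)$ be the minimum and maximum of $\mu_j(k)$ over $j\in\cN[i]$. Let
them be attained at $\lo_i(k)$ and $\hi_i(k)$, with ties broken by name. The node
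records
\[
\osc_i=\sum_{k}\big(\overline\mu_i(k)-\underline\mu_i(k)\big),
\qquad
y_i=r_i\cdot\mu_i-2\,\osc_i .
\]
\item[2.] It broadcasts $w_i$, and the names of $\lo_i(k)$ and $\hi_i(k)$ for all $k$.
\item[3.] It replaces $\mu_i$ by the Euclidean projection of $\mu_i+\eta g_i$ onto
the probability simplex, where
\begin{equation}\label{eq:g}
g_i(k)=w_i\,r_i(k)+3\sum_{j\in\cN[i]}w_j\big(\ind{\lo_j(k)=i}-\ind{\hi_j(k)=i}\big).
\end{equation}
\end{itemize}

The weight keeps the value $w_i(t)$ throughout phase $t=0,\dots,N^2-1$. Let
$\rho_i(t)\in[0,2]$ be the positive part of the average of $y_i$ over that phase.
At the end of the phase,
\begin{equation}\label{eq:w}
w_i(t+1)=\min\Big\{1,\;w_i(t)\Big(1+\frac{1-\rho_i(t)}N\Big)\Big\}.
\end{equation}
We write $\rho_i$ for the average of $\rho_i(t)$ over all phases. It will be a
lower bound on the ratio of service to demand at $i$.

\paraG{Service}
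All numbers above are rational. Let $D$ be a common denominator for the entries of
all legal probability vectors of the epoch. A \emph{seed} consists of a round of
the negotiation and an ordering of $\cK\times\{1,\dots,D\}$. Given a seed, node $i$
takes the vector $\mu_i$ that it broadcast in that round, finds the first pair
$(k,p)$ with $p\le D\mu_i(k)$, and \emph{selects} the plan $k$. A \emph{ticket} is
a seed together with a column. On a ticket, node $i$ attempts if its selected plan
tells it to attempt in that column.

The data period runs through a fixed word of tickets, one per slot. The word is the
first one, in some fixed enumeration, with the equidistribution properties of
Lemma~\ref{lem:word} below. Let $L_N$ be its length, and let
$P_N=\sum_{N'\le N}(T_{N'}+L_{N'})$. The word is repeated $NP_{N+1}^2$ times. This
completes the description of $\cA$.

\begin{theorem}\label{thm:free}
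There is an absolute constant $C$ with the following property. Let $G$ be any
finite graph, let $F\subset V$, and let the correct nodes have slack
$\eps\in(0,1]$ and run $\cA$. Then almost surely, for every behavior of the faulty
nodes:
\begin{itemize}
\item[(a)] if $b=0$, in particular if $F=\emptyset$, then $\overline Q_i\le6/\eps$
for every correct node $i$;
\item[(b)] every node $i$ with $d(i,F)\ge C\eps^{-1}\log\big((b+2)/\eps\big)$ is
rate stable;
\item[(c)] $\displaystyle\limsup_{\tau\to\infty}\sum_{i\notin F,\;\lambda_i>0}
\frac{Q_i(\tau)}{\lambda_i\tau}\le17b$.
\end{itemize}
\end{theorem}

\paraG{A variant for known slack}
The algorithm $\cA_\eps$ differs from $\cA$ in two ways. Put
$\ell=\lceil40/\eps\rceil$, and say that a plan $k$ \emph{suits} $i$ if
$s_i(k)\ge(1+\eps/2)\hat\lambda_i$. First, the reward \eqref{eq:reward} is replaced by
\[
r_i(k)=(1+1/\ell)\,\ind{k\text{ suits }i}.
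\]
Second, a repair step follows the negotiation. Node $i$ is \emph{content} with a
seed if all of $\cN[i]$ select the same plan and this plan suits $i$. It can decide
this from what it has heard.

\begin{itemize}
\item[1.] Let $Y$ be the number of seeds. Node $i$ lists the seeds with which it is
not content and strikes out the first $\lceil Y/\ell\rceil$ of them, or all of them
if there are fewer. Let $U_i$ be the set that remains.
\item[2.] By flooding for $\ell$ exchanges, node $i$ learns which plans suit each
node within distance $\ell$. It picks a plan $k_i^\#$ that suits all these nodes,
or a default plan if there is none.
\item[3.] By flooding with hop counts for $\ell$ more exchanges, it learns the
name, distance, $U_j$ and $k_j^\#$ of every $j$ within distance $\ell$.
\end{itemize}

Seeds are then extended by a radius $R\in\{1,\dots,\ell\}$. Given $(\omega,R)$,
node $i$ looks for nodes $j$ with $\omega\in U_j$ and $d(i,j)\le R$. If there are
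any, it selects $k_j^\#$ for the one with the least name. Otherwise it keeps the
plan that it selected for $\omega$. Tickets are formed from extended seeds, and the
rest is unchanged.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ with the following property. Let $G$ be any
finite graph, let $F\subset V$, and let the correct nodes have slack
$\eps\in(0,1]$ and run $\cA_\eps$. Then almost surely, for every behavior of the
faulty nodes, every node $i$ with $d(i,F)\ge C\eps^{-1}\log(b+2)$ has
$\overline Q_i\le18/\eps$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $f\ge1$ and
$0<\eps\le1/8000$, some graph of maximum degree at most three and some rates have
the following property. For every algorithm, even a centralized one that knows
everything except $F$, there are a set $F$ with $|F|\le f$, a behavior of $F$ and a
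node $i$ such that the correct nodes have slack $\eps$,
\[
d(i,F)\ge c_0\,\eps^{-1}\log(2f),
\]
and with positive probability $i$ is not rate stable.
\end{theorem}

\section{Proof of the Upper Bounds: An Overview}\label{sec:overview}

This section is informal, and nothing in it is used later.

The usual proof of throughput optimality shows that the weighted service is nearly
maximal, so that a Lyapunov function summed over all nodes decreases. Such a sum
cannot protect one particular node $i$. We use the sum
\[
\Phi=\sum_j\phi_jw_j,\qquad \phi_j=(1+\beta)^{-d(i,j)},
\]
where $\beta$ is a small multiple of $\eps$. For it to decrease, the schedule has to
be nearly of maximum weight for the weights $\phi_jw_j$. The algorithm does not know
$i$, so this must hold for all such $\phi$ simultaneously. It must also hold up to an
error that depends only on the values of $\phi$ near the faults.

\paraG{Robust maximum weight}
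Local moves on independent sets are poorly suited to this. They can take
exponentially long to find an improvement, and a faulty node acts during all that
time. On distributions over plans, the objective $\sum_jw_jy_j$ is concave, and
\eqref{eq:g} is a supergradient of it with a slightly stronger penalty. Each node
has small regret against the point mass at a plan $k^*$ that serves all correct
nodes with slack. We multiply the regret inequality of node $j$ by $\phi_j$ and
add. Neighboring coefficients differ by a factor $1\pm\beta$, which costs
$O(\beta)\Phi$ and is paid for by the slack. Weights are capped at $1$, so all that
the faults do enters as a boundary term of order $b\,e^{-\beta d(i,F)}$.

\paraG{From weights to service}
It follows that $\Phi$ stays below about $\eps^{-1}b\,e^{-\beta d(i,F)}$. If this is
less than $1$, then $w_i$ never reaches its cap. A multiplicative weight that is
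never capped certifies that the demand of $i$ is met, up to an error that vanishes
with $N$. This gives the radius in Theorem~\ref{thm:free}.

At the smaller distance $O(\eps^{-1}\log(b+2))$, we learn only that the deficits
of the nodes near $i$ add up to at most a constant. The repair step moves each
deficit onto a sphere of random radius at most $\ell$. Node $i$ then bears an
$O(1/\ell)$ share of the total, which its slack absorbs.

\section{Preliminaries: Regret, Sampling and Queues}\label{sec:prelim}

\subsection{Regret and Correlated Sampling}

Let $\mu^1,\mu^2,\dots$ be probability vectors, where $\mu^{s+1}$ is the projection
of $\mu^s+\eta g^s$ onto the simplex. For every probability vector $\nu$,
\[
\|\nu-\mu^{s+1}\|_2^2\le\|\nu-\mu^s\|_2^2-2\eta\,g^s\cdot(\nu-\mu^s)+\eta^2\|g^s\|_2^2 .
\]
Summing over $\eta^{-2}$ steps and using $\|\nu-\mu^1\|_2^2\le2$ gives the bound of
Zinkevich \cite{Zinkevich},
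\begin{equation}\label{eq:regret}
\eta^2\sum_{s=1}^{\eta^{-2}}g^s\cdot(\nu-\mu^s)\le\eta\Big(1+\tfrac12\max_s\|g^s\|_2^2\Big).
\end{equation}
It holds however the vectors $g^s$ are chosen.

Let $V_r=\{i:d(i,F)\ge r\}$. Thus $V_1$ is the set of correct nodes, and the exposed
nodes are $V_1\setminus V_2$. If the correct nodes have distinct names, then a node
of $V_2$ identifies its neighbors correctly and hears exactly what they send. An
exposed node may hear anything, but what it sends is legal.

\begin{lemma}\label{lem:sample}
Suppose that the correct nodes have distinct names, and let $i\in V_2$. For a
uniformly random seed, before any repair, let $k_i$ be the plan selected by $i$.
Then
\[
\E\Big[r_i(k_i)\,\ind{\text{all of }\cN[i]\text{ select }k_i}\Big]\ge\rho_i .
\]
\end{lemma}

\begin{proof}
Fix the round, and let $X_j=\{(k,p):p\le D\mu_j(k)\}$. The first element of $X_i$
is uniform in $X_i$, so $k_i$ has law $\mu_i$. The nodes of $\cN[i]$ agree if the
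first element of $\bigcup_{j\in\cN[i]}X_j$ lies in $\bigcap_{j\in\cN[i]}X_j$. This
fails with probability $\osc_i/\sum_k\overline\mu_i(k)\le\osc_i$. Since
$0\le r_i\le2$, the expectation given the round is at least $\max\{y_i,0\}$. Now
average over the rounds.
\end{proof}

\subsection{From Tickets to Queues}

Extend a word $\omega_1\cdots\omega_L$ over a finite set $\Omega$ periodically in
both directions. For $S\subset\Omega$ and $c\in(0,1)$, put
\[
M_{S,c}(t)=\sup_{m\ge0}\sum_{s=t-m}^{t-1}\big(c-\ind{\omega_s\in S}\big).
\]

\begin{lemma}\label{lem:word}
For every finite set $\Omega$ and every $N$, there is a word over $\Omega$ such that
for each $S\subset\Omega$, with $x=|S|/|\Omega|$:
\begin{itemize}
\item[(a)] the fraction of letters that lie in $S$ is at least $x-1/N$;
\item[(b)] for each rational $c\in(0,x)$ with denominator at most $N$, the average
of $M_{S,c}$ over a period is at most $x/(x-c)$.
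\end{itemize}
\end{lemma}

For $i\in V_2$, let $x_i(N)$ be the fraction of the tickets of epoch $N$ on which
$i$ attempts and none of its neighbors does. All its neighbors are correct, so $i$
succeeds on these tickets. Let $N(\tau)$ be the epoch that contains slot $\tau$.

\begin{lemma}\label{lem:queue}
Under $\cA$ or $\cA_\eps$, the following hold almost surely, for every behavior of
the faulty nodes and every $i\in V_2$.
\begin{itemize}
\item[(a)] $Q_i(\tau)\le\sum_{s<\tau}\big(\lambda_i-x_i(N(s))\big)_++o(\tau)$.
\item[(b)] If $\liminf_Nx_i(N)\ge(1+\gamma)\lambda_i$ for some $\gamma\in(0,1]$,
then $\overline Q_i\le6/\gamma$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{Notation}

In Sections~\ref{sec:proof} and~\ref{sec:key}, $o(1)$ refers to $N\to\infty$ with the
network fixed, uniformly in the behavior of the faulty nodes. Logarithms are
natural.

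A function $\phi:V\to[0,1]$ is \emph{$\beta$-smooth} if
$|\phi_j-\phi_i|\le\beta\phi_i$ whenever $j\in\cN[i]$. For $j\in V_2$, let $b_j$ be
the number of exposed neighbors of $j$, and put
\[
B(\phi)=\sum_{j\in V_2}b_j\phi_j .
\]
Here $b_j>0$ exactly when $d(j,F)=2$, and $\sum_jb_j\le b$. The constant function
$1$ is $0$-smooth and has $B\le b$. For $\beta>0$, the function
$\phi_j=(1+\beta)^{-d(i,j)}$ is $\beta$-smooth and has
\begin{equation}\label{eq:B}
B(\phi)\le b\,(1+\beta)^{-(d(i,F)-2)} .
\end{equation}

\section{Proof of Theorems \ref{thm:free} and \ref{thm:sharp}}\label{sec:proof}

Both theorems rest on the following deterministic statement about one epoch. Define
the \emph{deficit} of node $i$ by $u_i=(1-\rho_i)_+$.

\begin{lemma}\label{lem:key}
Fix $a\in(0,1]$. Consider an epoch in which the correct nodes have distinct names
and some plan $k^*$ satisfies $r_i(k^*)\ge1+a$ for all $i\in V_3$. Whatever the
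faulty nodes do:
\begin{itemize}
\item[(a)] if $b=0$, then $\rho_i\ge1+a-o(1)$ for every correct node $i$;
\item[(b)] if $b\ge1$ and $d(i,F)\ge2+25a^{-1}\log(40b/a)$, then $u_i=o(1)$;
\item[(c)] $\sum_{j\in V_3}\phi_ju_j\le16B(\phi)+o(1)$ for every $(a/12)$-smooth $\phi$.
\end{itemize}
\end{lemma}

We first check its hypotheses. Two correct nodes share a name in epoch $N$ with
probability at most $n^2/N^2$. So almost surely the names are distinct in all late
epochs. Also $\hat\lambda_i\to\lambda_i$ almost surely, and $\hat\lambda_i=0$ if
$\lambda_i=0$. These events do not involve the faulty nodes, and we assume them from
now on.

Write $\big((1+\eps)\lambda_i\big)_{i\notin F}$ as a convex combination
$\sum_I\alpha_I\mathbf 1_I$ of independent sets of $G-F$. Let $k^*$ be the plan that
devotes $\lfloor N\alpha_I\rfloor$ columns to each $I$ and leaves the other columns
empty. Then $s_i(k^*)\ge(1+\eps)\lambda_i-2^n/N$ for $i\in V_2$. Hence, for each
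fixed $\eps'<\eps$ and all late epochs,
\begin{equation}\label{eq:kstar}
s_i(k^*)\ge(1+\eps')\hat\lambda_i\qquad\text{for all }i\in V_2 .
\end{equation}

\paraG{Concluding Theorem \ref{thm:free}}
By \eqref{eq:reward} and \eqref{eq:kstar}, Lemma~\ref{lem:key} applies in all late
epochs with any fixed $a\in(0,\eps)$. Since $s_i\ge\hat\lambda_ir_i$,
Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:x}
x_i(N)\ge\hat\lambda_i\rho_i\qquad\text{for }i\in V_2 .
\end{equation}

If $b=0$, then every correct node is in $V_3$. Lemma~\ref{lem:key}(a) and
\eqref{eq:x}, with $a\uparrow\eps$, give $\liminf_Nx_i(N)\ge(1+\eps)\lambda_i$.
Part (a) follows from Lemma~\ref{lem:queue}(b).

For part (b) we may now assume $b\ge1$. Take $a=\eps/2$. If
$d(i,F)\ge2+50\eps^{-1}\log(80b/\eps)$, then Lemma~\ref{lem:key}(b) and
\eqref{eq:x} give $x_i(N)\ge\lambda_i-o(1)$. By Lemma~\ref{lem:queue}(a), node $i$ is
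rate stable.

For part (c), Lemma~\ref{lem:key}(c) with $\phi\equiv1$ and \eqref{eq:x} give
\[
\sum_{i\in V_3,\;\lambda_i>0}\frac{(\lambda_i-x_i(N))_+}{\lambda_i}
\le\sum_{i\in V_3}u_i+o(1)\le16b+o(1).
\]
By Lemma~\ref{lem:queue}(a), the nodes of $V_3$ contribute at most $16b$ to the limit
in (c). Every other correct node contributes at most $1$, by the law of large
numbers. These nodes are the exposed nodes and their correct neighbors. There are at
most $b$ of them, because each exposed node has a faulty neighbor. \qed

\paraG{Concluding Theorem \ref{thm:sharp}}
By \eqref{eq:kstar}, in all late epochs $k^*$ suits every node of $V_2$. So
Lemma~\ref{lem:key} applies with $a=1/\ell$. By Lemma~\ref{lem:sample}, a node
$j\in V_3$ is content with a random seed with probability at least
\[
\frac{\rho_j}{1+1/\ell}\ge1-\frac1\ell-u_j .
\]
Hence $U_j$ contains at most a fraction $u_j$ of the seeds. In late epochs, the seeds
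that $j$ strikes out form a fraction at most $2/\ell$.

Fix $i$ with $d(i,F)\ge2+13\ell\log\big(40(b+2)\big)$, and let
$\phi_j=(1+\beta)^{-d(i,j)}$ with $\beta=1/(12\ell)$. Since
$\log(1+\beta)\ge1/(13\ell)$, \eqref{eq:B} gives $B(\phi)\le1/40$. Also
$\phi_j\ge1/2$ when $d(i,j)\le\ell+1$. By Lemma~\ref{lem:key}(c), in late epochs
\begin{equation}\label{eq:near}
\sum_{j:\,d(i,j)\le\ell+1}u_j\le32B(\phi)+o(1)\le1 .
\end{equation}
Every node within distance $2\ell+1$ of $i$ lies in $V_3$. So what the nodes of
$\cN[i]$ learn in the repair step is accurate. Moreover $k_j^\#$ suits $i$ whenever
$d(i,j)\le\ell$, because $k^*$ was available to $j$.

Take a random extended seed $(\omega,R)$, and call a node $j$ within distance
$\ell+1$ of $i$ \emph{active} if $\omega\in U_j$. Consider two events:
\begin{itemize}
\item[$\circ$] some active $j$ has $d(i,j)\in\{R,R+1\}$;
\item[$\circ$] $\omega$ is one of the seeds that $i$ struck out.
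\end{itemize}
The first has probability at most $2/\ell$ by \eqref{eq:near}, and the second also
has probability at most $2/\ell$. Suppose that neither occurs. Then the ball of
radius $R$ around an active node contains either all of $\cN[i]$ or none of it. If
some such ball contains $\cN[i]$, then all of $\cN[i]$ select the same plan
$k_j^\#$, and it suits $i$. If none does, then $i$ is not active, so it was content
with $\omega$, and no node of $\cN[i]$ changes its plan.

Thus, with probability at least $1-4/\ell\ge1-\eps/10$, the nodes of $\cN[i]$ select
a common plan that suits $i$. Therefore
\[
x_i(N)\ge(1-\eps/10)(1+\eps/2)\hat\lambda_i\ge(1+\eps/3)\hat\lambda_i ,
\]
and Lemma~\ref{lem:queue}(b) gives $\overline Q_i\le18/\eps$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

We assume the hypotheses of Lemma~\ref{lem:key} throughout this section, and put
$e_N=9nN^42^{-N^3}$. The next lemma is the robust maximum-weight property. It is
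proved in Section~\ref{sec:phase}.

\begin{lemma}\label{lem:phase}
For every phase $t$, every $\beta\in[0,1/3]$ and every $\beta$-smooth $\phi$,
\[
\sum_{i\in V_3}\phi_i\,w_i(t)\,\big(1+a-12\beta-\rho_i(t)\big)\le16B(\phi)+e_N .
\]
\end{lemma}

\paraG{Drift}
Let $\xi_i(t)/N\ge0$ be the amount removed by the cap in \eqref{eq:w}, so that
\[
w_i(t+1)=w_i(t)+\frac{w_i(t)(1-\rho_i(t))}N-\frac{\xi_i(t)}N .
\]
If $\xi_i(t)>0$, then $w_i(t+1)=1$. Let $\xi_i$ be the average of $\xi_i(t)$ over the
phases.

Let $\phi$ be $\beta$-smooth with $\beta\le a/12$. Put $\kappa=a-12\beta\in[0,1]$ and
$\Phi(t)=\sum_{i\in V_3}\phi_iw_i(t)$. Then $\Phi(0)\le n/N$, and
Lemma~\ref{lem:phase} gives
\begin{equation}\label{eq:drift}
\Phi(t+1)\le\Big(1-\frac\kappa N\Big)\Phi(t)+\frac{16B(\phi)+e_N}N
-\frac1N\sum_{i\in V_3}\phi_i\xi_i(t).
\end{equation}
If $\kappa>0$, it follows that
\begin{equation}\label{eq:Phi}
\Phi(t)\le\frac nN\,e^{-\kappa t/N}+\frac{16B(\phi)+e_N}\kappa .
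\end{equation}

\paraG{Weights certify service}
Put $z=(1-\rho_i(t))/N$, so that $|z|\le1/N\le1/2$. The cap divides the weight by
$1+\xi_i(t)/N$. Hence
\[
\log\frac{w_i(t+1)}{w_i(t)}=\log(1+z)-\log\Big(1+\frac{\xi_i(t)}N\Big)
\ge z-\frac1{N^2}-\frac{\xi_i(t)}N .
\]
Summing over the $N^2$ phases, and using $w_i(0)=1/N$, we obtain
\begin{equation}\label{eq:cert}
\rho_i\ge1-\xi_i-\frac{1+\log\big(Nw_i(N^2)\big)}N .
\end{equation}
Since $w_i\le1$, this shows in particular that $u_i\le\xi_i+o(1)$.

\paraG{Concluding Lemma \ref{lem:key}}
For (a), take $\phi\equiv1$ and $\beta=0$, so that $\kappa=a$ and $B(\phi)=0$. For
large $N$, \eqref{eq:Phi} gives $\Phi(t)<1$ for all $t$, so $\xi_i=0$. It also gives
$Nw_i(N^2)\le ne^{-aN}+Ne_N/a\le(n+1)e^{-aN}$. Now \eqref{eq:cert} yields
$\rho_i\ge1+a-o(1)$.

For (b), take $\beta=a/24$ and $\phi_j=(1+\beta)^{-d(i,j)}$, so that $\kappa=a/2$.
Since $\log(1+\beta)\ge a/25$, \eqref{eq:B} gives $B(\phi)\le a/40$. We have
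$i\in V_3$ and $\phi_i=1$, so by \eqref{eq:Phi}
\[
w_i(t)\le\Phi(t)\le\tfrac45+o(1)\qquad\text{for all }t .
\]
Thus $\xi_i=0$ for large $N$, and $u_i=o(1)$.

For (c), take $\beta=a/12$ and sum \eqref{eq:drift} over the phases. Since
$\Phi\ge0$,
\[
\sum_{i\in V_3}\phi_i\xi_i\le16B(\phi)+e_N+n/N^2 .
\]
Together with $u_i\le\xi_i+o(1)$, this proves (c). \qed

\subsection{Proof of Lemma \ref{lem:phase}}\label{sec:phase}

Write $w_i=w_i(t)$, and let $\nu$ be the point mass at $k^*$. In each round of the
phase, consider
\[
\cR=\sum_{j\in V_2}\phi_j\;g_j\cdot(\nu-\mu_j).
\]
Every entry of $g_j$ has absolute value at most $2+3N^2\le4N^2$, so
$\|g_j\|_2^2\le16N^42^{N^3}$. Apply \eqref{eq:regret} at each $j\in V_2$ separately,
and use $0\le\phi_j\le1$. This shows that the average of $\cR$ over the phase is at
most $e_N$.

To bound $\cR$ from below, substitute \eqref{eq:g} and write $\cR=\sum_i\cR_i$,
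where $\cR_i$ collects the terms that carry the factor $w_i$. Let $\psi_j=\phi_j$ for
$j\in V_2$ and $\psi_j=0$ otherwise. A node $i\in V_2$ has heard the true vectors of
its neighbors, so
\begin{align}
\cR_i={}&\phi_iw_i\big(r_i(k^*)-r_i\cdot\mu_i\big)\notag\\
&+3w_i\Big[\psi_{\lo_i(k^*)}-\psi_{\hi_i(k^*)}
+\sum_k\big(\psi_{\hi_i(k)}\,\overline\mu_i(k)-\psi_{\lo_i(k)}\,\underline\mu_i(k)\big)\Big].
\label{eq:Ri}
\end{align}
Note that $\sum_k\underline\mu_i(k)\le\sum_k\mu_i(k)=1$. There are three kinds of
nodes.

\paraG{Case One: $d(i,F)\ge3$}
Here $\psi=\phi$ on $\cN[i]$, with values between $(1-\beta)\phi_i$ and
$(1+\beta)\phi_i$. The bracket in \eqref{eq:Ri} is therefore at least
\[
\phi_i\Big[-2\beta+(1-\beta)\,\osc_i-2\beta\sum_k\underline\mu_i(k)\Big]
\ge\phi_i\Big[\tfrac23\,\osc_i-4\beta\Big].
\]
Since $r_i(k^*)\ge1+a$, we get $\cR_i\ge\phi_iw_i(1+a-12\beta-y_i)$.

\paraG{Case Two: $d(i,F)=2$}
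Here $0\le\psi_j\le\frac43\phi_i$ on $\cN[i]$. Keep only the negative terms of
\eqref{eq:Ri}, and use $w_i\le1$ and $r_i\le2$. This gives
$\cR_i\ge-(2+4+4)\phi_i$. Each such node has $b_i\ge1$, so together they contribute
at least $-10B(\phi)$.

\paraG{Case Three: $d(i,F)=1$}
We use only that the message of $i$ is legal. It adds a vector with entries in
$[-3,3]$ to $g_j$, for each neighbor $j\in V_2$. Since $\|\nu-\mu_j\|_1\le2$, each
such edge contributes at least $-6\phi_j$. Together they contribute at least
$-6B(\phi)$.

\medskip
Faulty nodes have no neighbors in $V_2$, so they contribute nothing. Adding the
three cases, in every round
\[
\sum_{i\in V_3}\phi_iw_i(1+a-12\beta-y_i)\le\cR+16B(\phi).
\]
Average over the phase, and recall that $\rho_i(t)$ is at least the average of
$y_i$. This proves Lemma~\ref{lem:phase}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

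Let $\alpha(\cdot)$ denote the independence number. We construct a graph $G$ with
$n$ nodes and maximum degree at most three such that
\begin{itemize}
\item[(i)] $n-2\alpha(G)\ge\eps n$;
\item[(ii)] for every node $i$ there is a set $F$, with $|F|\le f$ and
$d(i,F)\ge c_0\eps^{-1}\log(2f)$, such that $G-F$ is a forest.
\end{itemize}

\paraG{Concluding the theorem from (i) and (ii)}
Give every node the rate $1/(2(1+\eps))$, and let all nodes follow the algorithm. By
(i), the total arrival rate exceeds $n(1-\eps)/2\ge\alpha(G)$. At most $\alpha(G)$
packets leave per slot, so some node $i$ fails to be rate stable with positive
probability. Declare the set $F$ given by (ii) to be faulty, and let its nodes
follow the algorithm on fictitious arrivals of the same rate. The law of the
execution does not change. A forest is bipartite, so the correct nodes have slack
$\eps$.

\paraG{Bounded $f$}
Let $G$ be a cycle whose length $n$ is the largest odd integer not exceeding
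$1/\eps$. Then $n-2\alpha(G)=1\ge\eps n$. Let $F$ consist of one node farthest from
$i$. This proves the theorem for all $f$ below any absolute constant.

\paraG{Large $f$}
Let $m=\lfloor f/401\rfloor$. Following Erd\H os \cite{Erdos}, take a random graph on
$m$ vertices with edge probability $100/m$. With probability tending to one, it has
at most $100m$ edges. The expected number of independent sets of size
$\lceil m/4\rceil$ is at most $2^me^{-3m}$ for large $m$. The expected number of
cycles of length at most $\frac1{10}\log m$ is $O(\sqrt m)$. Deleting a vertex from
each such cycle, we obtain a graph with at most $m$ vertices, at most $100m$ edges,
girth above $\frac1{10}\log m$, and $|V|-2\alpha\ge m/4$.

To \emph{split} a vertex $v$, replace it by a path $v'xv''$ and divide its edges
between $v'$ and $v''$. An independent set of the new graph contains either both
$v'$ and $v''$, which can be replaced by $v$, or at most one vertex of the path. So
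$\alpha$ grows by at most one, and $|V|-2\alpha$ does not decrease. The girth does
not decrease either. At most $\deg(v)$ splits at each $v$ reduce all degrees to at
most three. The resulting graph $K$ has $n_K\le401m\le f$ vertices, girth
$g>\frac1{10}\log m$, and $n_K-2\alpha(K)\ge n_K/2000$.

Let $h=\lfloor1/(8000\eps)\rfloor\ge1$, and obtain $G$ by subdividing each edge of
$K$ with $2h$ new vertices. This is again a sequence of splits. Since
$n\le(1+3h)n_K\le4hn_K$,
\[
n-2\alpha(G)\ge\frac{n_K}{2000}\ge\frac n{8000h}\ge\eps n ,
\]
which is (i).

Given a node $i$, let $v$ be a vertex of $K$ within distance $h$ of $i$ in $G$. Let
$F$ consist of the vertices of $K$ whose distance from $v$ in $K$ is at least
$\lfloor g/2\rfloor$. The other vertices of $K$ induce a tree, so $G-F$ is a forest.
Finally $|F|\le n_K\le f$, and
\[
d(i,F)\ge\lfloor g/2\rfloor(2h+1)-h\ge c_0\,\eps^{-1}\log(2f)
\]
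for a suitable absolute constant $c_0>0$. This is (ii). \qed

\section{Discussion}

Operating near capacity requires coordination over long distances, but it does not
require trust over long distances. On graphs of bounded degree, $f$ arbitrary faults
need cost only $O(f)$ throughput. When the slack $\eps$ is known, they can be
confined to a radius of order $\eps^{-1}\log(2f)$, and in general to no smaller
order. Lemma~\ref{lem:key} makes no use of what a plan means. It needs only a finite
set of options, one of which is good for every correct node, so it may be useful for
other locally checkable tasks.

Several questions remain open. For the parameter-free algorithm, we prove only rate
stability in the presence of faults, and its radius has an extra term
$\eps^{-1}\log(1/\eps)$. We do not know whether either loss is necessary, or whether
the radius must depend on the degree. The main question is whether a rule as simple
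as that of \cite{SST}, with no slot counter, can contain faults. Polynomial
computation together with polynomial queue-sizes at all times should not be expected
on all graphs, even without faults \cite{STT}.

\appendix

\section{Proofs of Auxiliary Results}\label{app}

We use Kingman's inequality \cite{Kingman}: if a random walk from $0$ has i.i.d.\
steps with mean $-\theta<0$ and variance $v$, then its supremum has expectation at
most $v/(2\theta)$.

\subsection{Proof of Lemma \ref{lem:word}}

Take a uniformly random word of length $L\to\infty$. There are finitely many pairs
$(S,c)$, so it suffices to show that each condition holds with probability tending to
one. For (a) this is the law of large numbers.

For (b), let $M^{(m)}(t)$ be the maximum over windows of length at most $m$. With
probability tending to one, a full period has negative sum, and then
$M_{S,c}=M^{(L)}$. For $m\le L$, the variable $M^{(m)}(t)$ is the maximum of the first
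$m$ steps of a random walk. By Kingman's inequality, its mean increases with $m$ to a
limit that is at most $x/(2(x-c))$.

For fixed $m$, the average of $M^{(m)}$ over a period converges in probability to its
mean, since the terms are bounded and have finite range of dependence. The average of
$M^{(L)}-M^{(m)}$ is nonnegative, and its mean tends to zero as $m\to\infty$,
uniformly in $L\ge m$. Hence the average of $M^{(L)}$ converges in probability to a
number that is at most $x/(2(x-c))$. \qed

\subsection{Proof of Lemma \ref{lem:queue}}

We drop the index $i$. We may assume $\lambda>0$, since otherwise the queue is always
empty. Let $S_N$ be the set of tickets of epoch $N$ on which the node succeeds. Let
$\sigma'(s)=1$ if $s$ is a data slot whose ticket is in $S_{N(s)}$, and
$\sigma'(s)=0$ otherwise, so that $\sigma'\le\sigma$. Looking back to the last time
that the queue was empty gives
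\begin{equation}\label{eq:lindley}
Q(\tau)\le1+\max_{0\le t\le\tau}\sum_{s=t}^{\tau-1}\big(A(s)-\sigma'(s)\big).
\end{equation}
Epoch $N-1$ lasts at least $(N-1)P_N^2$ slots, so
\begin{equation}\label{eq:small}
\sum_{N\le N(\tau)}P_N^2=o(\tau).
\end{equation}
The only almost sure events used below concern the arrivals.

\paraG{Part (a)}
By the law of large numbers, $\sum_{s=t}^{\tau-1}(A(s)-\lambda)=o(\tau)$ uniformly in
$t\le\tau$. An interval meets epoch $N$ in some complete words and at most
$T_N+2L_N$ other slots. So Lemma~\ref{lem:word}(a) and \eqref{eq:small} give
\[
\sum_{s=t}^{\tau-1}\big(x(N(s))-\sigma'(s)\big)
\le\sum_{s<\tau}\frac1{N(s)}+\sum_{N\le N(\tau)}(T_N+2L_N)=o(\tau).
\]
Substituting both estimates in \eqref{eq:lindley} proves (a).

\paraG{Part (b)}
Fix a rational $c$ with $\lambda<c<(1+\gamma)\lambda$. By \eqref{eq:lindley},
$Q\le1+W+Z$, where
\[
W(\tau)=\max_{t\le\tau}\sum_{s=t}^{\tau-1}(A(s)-c),\qquad
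Z(\tau)=\max_{t\le\tau}\sum_{s=t}^{\tau-1}(c-\sigma'(s)).
\]
The process $W$ is dominated by its stationary version. By the ergodic theorem and
Kingman's inequality, its long-run average is at most $\lambda/(2(c-\lambda))$.

By Lemma~\ref{lem:word}(a), there is $\theta>0$ such that, in all late epochs, the sum
of $c-\sigma'$ over a complete word is at most $-\theta L_N$. In particular
$M_{S_N,c}\le L_N$. Let $Z_N$ be the value of $Z$ at the start of epoch $N$. After $t$
slots of the data period of a late epoch,
\[
Z\le\max\big\{M_{S_N,c},\;Z_N+T_N+2L_N-\theta t\big\},
\]
where $M_{S_N,c}$ is evaluated at the current position in the word. At the end of the
epoch this gives $Z_{N+1}\le\max\{L_N,Z_N\}$, so $Z_N=O(P_N)$. It follows that
$Z=O(P_N)$ throughout epoch $N$, and that $Z\le M_{S_N,c}$ except in its first
$O(P_N)$ slots.

By \eqref{eq:small}, these slots and any incomplete words contribute $o(\tau)$ to
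$\sum_{s<\tau}Z(s)$. On the remaining complete words, Lemma~\ref{lem:word}(b) bounds
the average of $Z$ by $x(N)/(x(N)-c)$, which decreases in $x(N)$. Hence
\[
\overline Q\le1+\frac\lambda{2(c-\lambda)}+\frac{(1+\gamma)\lambda}{(1+\gamma)\lambda-c}.
\]
As $c\to(1+\gamma/3)\lambda$, the right side tends to $3/\gamma+5/2\le6/\gamma$. \qed

\end{document}
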